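# Rock, Paper, Triplets: When Multiclass Weak Supervision Reduces to the Binary Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplet method learns the accuracies of weak labeling sources from how often pairs of them agree. It was derived for two classes, and one-versus-all was proposed for more. We ask when *any* reduction to the binary method can recover a multiclass label model. For high-precision sources, the answer depends on the mistakes that all sources share: recovery is guaranteed exactly when these mistakes contain no directed cycle through three or more classes. We find the exact precision at which this criterion takes effect, for every prior on five or more classes. When no mistake is shared, precision above 1/2 suffices, for any number of classes and an unknown prior. This threshold is sharp, and we reach it with a noise-tolerant algorithm built from polynomial-size linear programs. For sources that vote rarely, our limits bind every algorithm: at coverage $s$, order $s^{-2}$ points suffice without a cycle, while a cycle can force order $s^{-3}$.

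## 1 Introduction

Weak supervision replaces hand labels with votes from noisy sources, and a *label model* decides how far to trust each vote. FlyingSquid (Fu et al., 2020) fits a binary label model in closed form from pairwise agreement rates. For more classes, its authors suggest running the binary method once per class, one-versus-all. The WRENCH benchmark (Zhang et al., 2021) follows this suggestion. We ask whether this reduction, or a better one, recovers the multiclass model.

A small example shows the difficulty. Take three equally likely classes: rock, paper and scissors. Each source is right 90% of the time and otherwise names the next class. Reversing the direction of the mistakes changes no pairwise statistic. Yet when the votes split between rock and paper, the truth is certainly rock in one model and certainly paper in the other.

We show that, for precise sources, cycles like this one are the only obstruction:

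- One-versus-all satisfies the triplet equations only if all but boundedly many sources never err (Proposition 1).
- We characterize the patterns of shared mistakes that guarantee recovery, and the precision this requires (Theorem 1).
- Without shared mistakes, the precision threshold is exactly 1/2 (Theorem 2).
- We give an efficient algorithm that works at every precision above 1/2. Its error is linear in the amount of shared confusion, which is optimal (Theorems 3 and 4).

Earlier guarantees for general confusion matrices from pairwise statistics need a nearly perfect vote for each class, or a geometric scattering condition (Ibrahim et al., 2019; Ibrahim & Fu, 2021). We need neither.

## 2 Multiclass Weak Supervision

We first set up the model, then examine one-versus-all, and finally define general reductions.

### 2.1 Problem Setup

The hidden label $Y\in[K]$, with $K\ge3$, has a positive prior $\pi$. Let $\Pi=\operatorname{diag}(\pi)$. Sources $\lambda_1,\dots,\lambda_m$ each name a class or abstain. They are independent given $Y$, with arbitrary class-dependent error and abstention rates.

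A *vote for $\ell$* is an event $v=\{\lambda_i=\ell\}$ of positive probability. Let $V_\ell$ be the set of votes for $\ell$, and let $V=\bigcup_\ell V_\ell$. Define
$$q_v(y)=P(Y=y\mid v),\qquad u_v=\Pi^{-1}q_v .$$
The frequencies $P(v)$ are observable, so learning the label model means learning $\pi$ and the $q_v$.

We call the model an **$\epsilon$-model** if:

1. Every vote has precision at least $1-\epsilon$, that is, $q_v(\ell)\ge1-\epsilon$ for $v\in V_\ell$.
2. The sources split into three groups, each containing a vote for every class.

The second condition is the multiclass version of having a triplet. Our positive results use only pairs from different groups, so they recover the $q_v$ under any dependence within groups. For $\epsilon<1/2$, we write $\sigma=1-2\epsilon$ and $\gamma=\epsilon/(1-\epsilon)<1$.

**Shared Confusion.** The graph $\Gamma$ on the classes has an edge $y\to\ell$, for $y\ne\ell$, if *every* vote for $\ell$ is sometimes cast when the truth is $y$. A *long cycle* is a simple directed cycle of length at least three. We measure the amount of shared confusion by
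$$\kappa=\max_{y\ne\ell}\ \min_{v\in V_\ell}u_v(y).$$
Thus $\kappa=0$ exactly when $\Gamma$ has no edges. This allows every vote to be noisy, since different votes may avoid different mistakes.

### 2.2 Background: Triplets and One-Versus-All

Let $f_c$ map class $c$ to $1$, other classes to $-1$, and abstention to $0$. The binary accuracies are $a_{ic}=\mathbb E[f_c(\lambda_i)f_c(Y)]$. The triplet method solves the equations
$$\mathbb E[f_c(\lambda_i)f_c(\lambda_j)]=a_{ic}a_{jc}\tag{1}$$
three at a time.

**Proposition 1.** *If (1) holds for all $c$ and all $i\neq j$, then all but at most $K(K-1)$ sources never name a wrong class.*

### 2.3 Binary Reductions

A *call* encodes the output of each of three sources in $\{-1,0,1\}$, runs the binary method, and returns the accuracies and vote frequencies. A *binary reduction* makes any number of calls, chooses the encodings adaptively, and processes the answers arbitrarily. We judge reductions on population statistics.

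Two distinct $\epsilon$-models are **twins** if every pair $(\lambda_i,\lambda_j)$ has the same law in both.

Twins also govern learning from sources that mostly abstain. At *coverage $s$*, each source independently keeps its output with a known probability $s$ and otherwise abstains.

**Proposition 2.** *Let $\pi$ be known. If an $\epsilon$-model has no twin with prior $\pi$, a binary reduction recovers it, and it can be estimated consistently from $n$ points whenever $ns^2\to\infty$. If it has a twin, no binary reduction distinguishes the two, and their $n$-point laws are within $n\binom m3s^3$ in total variation.*

## 3 Learning the Label Model

The binary method finds the accuracies up to sign and then resolves the signs. We find the $q_v$ up to a rotation (Section 3.1) and then resolve the rotation (Section 3.2).

**Inputs and Outputs.** We take the votes, the three groups, $\epsilon<1/2$, and a tolerance $\tau>0$. We return estimates of $\pi$ and every $q_v$.

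### 3.1 Matrix Triplets

Let $G(v,w)=q_v^\top\Pi^{-1}q_w$. For votes from different groups, this equals $P(v,w)/(P(v)P(w))$, which we estimate by the corresponding empirical ratio $\hat G$.

A *basis* $B$ lists one vote per class, in class order, and $Q_B$ has the corresponding $q_v$ as columns. Fix a basis $B_j$ in group $j$. Substituting $G(B',B)=Q_{B'}^\top\Pi^{-1}Q_B$ verifies
$$G(B_1,v)=G(B_1,B_2)\,G(B_3,B_2)^{-1}\,G(B_3,v).\tag{2}$$
This identity is standard (Anandkumar et al., 2012; Ibrahim & Fu, 2021).

Let $g_v=\hat G(B_1,v)$ for $v$ outside group 1. For $v$ in group 1, let $g_v$ be the right side of (2), evaluated at $\hat G$. Let $M$ have columns $g_v$ for $v\in B_1$, and write $Q=Q_{B_1}$.

### 3.2 Resolving the Rotation

We seek $\alpha_\ell^*=Q^{-1}e_\ell$, the signed combination of basis votes that imitates a perfect vote for $\ell$. We maintain a candidate set $S_\ell$ inside the polytope
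$$\mathcal P=\{\alpha:\ \mathbf 1^\top\alpha=1,\ \ \|\alpha\|_1\le1/\sigma,\ \ g_v^\top\alpha\ge-\tau/\sigma\ \text{ for all }v\}.$$

Every vote for $\ell$ is a mixture of perfect votes, with weight at least $1-\epsilon$ on its own class. The step REFINE enforces this. It simultaneously replaces each $S_\ell$ by the set of $\alpha\in\mathcal P$ such that, for every $v\in V_\ell$, some $\beta\in\operatorname{conv}(\bigcup_zS_z)$ satisfies
$$\|g_v-M((1-\epsilon)\alpha+\epsilon\beta)\|_\infty\le2\tau/\sigma .$$

Refinement brings the sets closer to the truth but lengthens their descriptions. We therefore restart from simple enclosing sets every $r$ steps, where $r\ge2$ is the least integer with $\gamma^r\le\sigma^2/4$. For precision at least 80%, $r=2$.

> **Algorithm 1: Label Model Recovery**
>
> 1. Set every $S_\ell=\mathcal P$ and $\omega=\omega_0=(\max_{a,b}|M_{ab}|+\tau)/\sigma^2$.
> 2. Repeat $\lceil\log_2(\omega_0/\tau)\rceil$ times:
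>    - Apply REFINE $r$ times and pick any $\hat\alpha_\ell\in S_\ell$. Let $\bar\omega=\gamma^r\omega+10\tau/\sigma^3$.
>    - Replace $S_\ell$ by the set of $\alpha\in\mathcal P$ with $\|M(\alpha-t\hat\alpha_\ell)\|_\infty\le\bar\omega/\sigma+2\tau/\sigma^2$ for some $t\in[0,1/\sigma]$.
>    - Replace $\omega$ by $\omega/2+24\tau/\sigma^5$.
> 3. Form a matrix $W$ whose $\ell$th column lies in $S_\ell$.
> 4. Return $\hat q_v=(MW)^{-1}g_v$ and $\hat\pi=(MW)^{-1}\mathbf 1$.

## 4 Theoretical Analysis

We first determine when twins exist. We then bound the error of Algorithm 1, give a matching lower bound, and interpret the results. Appendix A contains the proofs.

**The Cycle Criterion.** Fix $\pi$ and define
$$\epsilon_\pi=\min_{x\ne y}P(Y=x\mid Y\ne y)=\min_{x\ne y}\frac{\pi_x}{1-\pi_y}.$$

**Theorem 1.** *Among models with prior $\pi$:*

*(a) If $\epsilon\le\min\{\epsilon_\pi,1/4\}$, an $\epsilon$-model whose graph $\Gamma$ has no long cycle has no twin.*

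*(b) For every $\epsilon>0$ and every graph with a long cycle, some $\epsilon$-model with exactly that graph has a twin.*

*(c) For every $\epsilon>\epsilon_\pi$, some $\epsilon$-model with an acyclic graph has a twin.*

Since $\epsilon_\pi\le1/(K-1)$, the threshold is exactly $\epsilon_\pi$ whenever $K\ge5$. Part (a) covers, for example, ordinal tasks in which the only shared mistakes are between neighboring grades. The graph need not be known. Two classes cannot support a long cycle, so the obstruction never arises in the binary setting.

**No Shared Confusion.** Here the threshold depends on neither $K$ nor $\pi$.

**Theorem 2.** *If $\epsilon<1/2$, an $\epsilon$-model with $\kappa=0$ has no twin, with any prior. For every $\epsilon>1/2$, there are twins that both have $\kappa=0$ and the uniform prior.*

**Estimation Error.** Let $\eta$ be the largest error $|\hat G-G|$ over pairs from different groups.

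**Theorem 3.** *Consider an $\epsilon$-model with $\epsilon<1/2$. If $\max\{\kappa,7\eta/\sigma^2\}\le\tau\le\sigma^5/200$, then Algorithm 1 satisfies*
$$\max\Big\{\|\hat\pi-\pi\|_1,\ \max_v\|\hat q_v-q_v\|_1\Big\}\le204\,\tau/\sigma^5 .$$
*For fixed $\epsilon$, it solves $O(K\log(1/(\pi_{\min}\tau)))$ linear programs of size $|V|^{r+O(1)}$. With $n$ points and $p_{\min}=\min_vP(v)$, we have, with probability at least $1-\delta$,*
$$\eta\le C\sqrt{\frac{\log(|V|/\delta)}{n\,p_{\min}^2\,\pi_{\min}}},$$
*provided the right side is at most 1. Here $C$ is an absolute constant.*

**Optimality.** No reduction can improve on linear dependence on $\kappa$.

**Theorem 4.** *For every $K\ge3$ and $0<t\le\epsilon$, there are twins with the uniform prior and $\kappa\le4t$ such that $\|q_v-q_v'\|_1=2t$ for every vote.*

**Interpreting the Bounds.** Varied mistakes can substitute for expert sources. Suppose the prior is uniform and each class has $k$ votes. Suppose each vote spreads its error over the other classes according to an independent uniform point of the simplex. Then, with probability at least $1-\delta$,
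$$\kappa\le\frac{3\epsilon}{k}\log\frac{K^2}{\delta}.\tag{3}$$
For fixed $\epsilon$ and $\delta$, population error $\xi$ therefore needs only $O(\xi^{-1}\log K)$ votes per class. By comparison, a vote drawn uniformly from $\{q:q(\ell)\ge1-\epsilon\}$ has precision at least $1-\xi$ with probability $(\xi/\epsilon)^{K-1}$. Waiting for a nearly perfect vote takes exponentially many sources.

At coverage $s$, $p_{\min}$ is proportional to $s$, so Theorem 3 needs order $s^{-2}$ points. For fixed $m$ and $n\ll s^{-3}$, typically no point receives three votes. Methods based on triple co-occurrences then have no data.

## 5 Related Work

**Weak Supervision and Crowdsourcing.** Triplet estimates appear in Joglekar et al. (2013) and Fu et al. (2020), and Chen et al. (2021) analyze their bias under unmodeled dependencies. Karger et al. (2013) and Shin et al. (2022) use particular binary encodings of larger label spaces. Tensor methods (Anandkumar et al., 2012; Zhang et al., 2016) need no condition on $\Gamma$, but they use third moments.

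**Learning from Pairs.** The closest work is Ibrahim et al. (2019) and Ibrahim & Fu (2021), who cast the pairwise problem as nonnegative matrix factorization and already stress the scarcity of triple co-occurrences. They assume *anchors*, meaning perfect votes, or the *sufficiently scattered* condition of Huang et al. (2014). Anchors give efficient algorithms (Arora et al., 2012) and imply $\kappa=0$. To our knowledge, no polynomial-time algorithm is known under scattering alone.

Scattering needs no precision bound, but it does not cover our results. For a uniform prior, it requires the convex hull of the $q_v$ to contain the center of every facet of the simplex. This fails if all votes vanishing at some $y$ put mass above $1/(K-1)$ on a common class $x$. That is compatible with $\kappa=0$ whenever $\epsilon>1/(K-1)$. Theorem 1(a) even allows a class at which no vote vanishes.

**Uniqueness of Factorizations.** The rotation ambiguity in Lemma 2 is standard (Huang et al., 2014). The condition $\kappa=0$ is a class-specific form of the necessary "boundary closeness" condition of Laurberg et al. (2008), and resembles mutual irreducibility (Scott et al., 2013). Ge & Zou (2015) give an efficient algorithm under a different relaxation of anchors. Our counterexamples use infinitesimal motions, as in Krone & Kubjas (2021), and the reversal ambiguity of phase retrieval.

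## 6 Conclusion

For precise sources, shared cyclic confusion is the only obstacle to solving a multiclass problem with binary triplets. Without shared confusion, each vote need only be right more often than wrong, and recovery is efficient. Two questions remain open. We have no efficient algorithm for all of Theorem 1(a), and for $K\in\{3,4\}$ we do not settle the range $1/4<\epsilon\le\epsilon_\pi$. We have not evaluated Algorithm 1 empirically.

## References

- Anandkumar, Hsu & Kakade. A method of moments for mixture models and hidden Markov models. COLT 2012.
- Arora, Ge, Kannan & Moitra. Computing a nonnegative matrix factorization—provably. STOC 2012.
- Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.
- Chen, Cohen-Wang, Mussmann, Sala & Ré. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. AISTATS 2021.
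- Fu, Chen, Sala, Hooper, Fatahalian & Ré. Fast and three-rious: speeding up weak supervision with triplet methods. ICML 2020.
- Ge & Zou. Intersecting faces: non-negative matrix factorization with new guarantees. ICML 2015.
- Huang, Sidiropoulos & Swami. Non-negative matrix factorization revisited. *IEEE Trans. Signal Process.*, 2014.
- Ibrahim & Fu. Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization. ICML 2021.
- Ibrahim, Fu, Kargas & Huang. Crowdsourcing via pairwise co-occurrences: identifiability and algorithms. NeurIPS 2019.
- Joglekar, Garcia-Molina & Parameswaran. Evaluating the crowd with confidence. KDD 2013.
- Karger, Oh & Shah. Efficient crowdsourcing for multi-class labeling. SIGMETRICS 2013.
- Krone & Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2021.
- Laurberg, Christensen, Plumbley, Hansen & Jensen. Theorems on positive data: on the uniqueness of NMF. *Comput. Intell. Neurosci.*, 2008.
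- Scott, Blanchard & Handy. Classification with asymmetric label noise. COLT 2013.
- Shin, Li, Vishwakarma, Roberts & Sala. Universalizing weak supervision. ICLR 2022.
- Zhang, Chen, Zhou & Jordan. Spectral methods meet EM. *JMLR*, 2016.
- Zhang, Yu, Li, Wang, Yang, Yang & Ratner. WRENCH: a comprehensive benchmark for weak supervision. NeurIPS 2021.

## A Proofs of Main Results

We begin with three lemmas and then prove the results in order. Matrix norms are $\ell_1\to\ell_1$ operator norms.

### A.1 Preliminaries

**Lemma 1.** *Let $\epsilon<1/2$ and let $B,B'$ be bases.*

*(i) $\|Q_B^{-1}\|\le1/\sigma$, and $\sigma\|h\|_\infty\le\|Q_B^\top h\|_\infty\le\|h\|_\infty$ for all $h$.*

*(ii) Let $q$ be a probability vector. Suppose $N$ and $g$ are entrywise within $\zeta\le\sigma^2/2$ of $G(B',B)$ and $Q_{B'}^\top\Pi^{-1}q$, respectively. Then $N$ is invertible and $\|N^{-1}g-Q_B^{-1}q\|_1\le4\zeta/\sigma^3$.*

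*Proof.* We have $Q_B=(1-\epsilon)I+\epsilon R$ with $R$ column-stochastic, which gives (i). Since $\|\Pi^{-1}x\|_\infty\ge\|x\|_1$, it follows that $\|G(B',B)\alpha\|_\infty\ge\sigma^2\|\alpha\|_1$. Hence $\|N\alpha\|_\infty\ge\sigma^2\|\alpha\|_1/2$. Finally, $\|g-NQ_B^{-1}q\|_\infty\le\zeta+\zeta/\sigma\le2\zeta/\sigma$. ∎

**Lemma 2.** *Let two $\epsilon$-models with $\epsilon<1/2$ have the same pairwise laws, and mark the second with primes. Put $T=Q'Q^{-1}$ and $H=\Pi'^{-1}T$. Then $\mathbf 1^\top T=\mathbf 1^\top$, $T^\top\Pi'^{-1}T=\Pi^{-1}$, and $q_v'=Tq_v$ for all $v$. Consequently,*
$$u'_v=Hq_v,\qquad u_v=H^\top q_v'.\tag{4}$$
*If $T=I$, the models coincide.*

*Proof.* By (2), the models share $G(B_1,v)$ for every $v$. They therefore share $G(B_1,B_1)^{-1}G(B_1,v)=Q^{-1}q_v$, so $q_v'=Tq_v$. Equality of $G(B_1,B_1)$ gives $T^\top\Pi'^{-1}T=\Pi^{-1}$. Both $Q$ and $Q'$ are column-stochastic, so $\mathbf 1^\top T=\mathbf 1^\top$. The remaining claims follow by substitution. ∎

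For counterexamples, we realize any list of probability vectors $q_v$, each assigned to a class, as follows. For each vector, create three sources, one per group. Each names that class with probability $\pi_{\min}q_v(y)/\pi_y$ when $Y=y$, and otherwise abstains. Its vote has frequency $\pi_{\min}$ and posterior $q_v$, so the pairwise laws depend only on $G$.

**Lemma 3.** *Let $A\ne0$ be antisymmetric with $A\pi=0$. Take votes of precision strictly above $1-\epsilon$. Suppose that whenever $q_v(z)=0$, either $(Aq_v)(z)>0$ or row $z$ of $A$ vanishes. Add a strictly positive vote close to $e_\ell$ for each class $\ell$. The resulting model has a twin with prior $\pi$.*

*Proof.* Let $T=\exp(t\Pi A)$. Then $\mathbf 1^\top T=\mathbf 1^\top$, and $\Pi^{-1/2}T\Pi^{1/2}$ is orthogonal, so $T$ preserves $G$. For small $t>0$, each zero entry of $q_v$ stays zero or becomes positive, and all strict inequalities persist. Thus the $Tq_v$ define an $\epsilon$-model. It is a different model because $T\ne I$ and the $q_v$ span $\mathbb R^K$. ∎

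### A.2 Proofs of Propositions 1 and 2

**Proposition 1.** Let $r_{ic}(y)=\mathbb E[f_c(\lambda_i)\mid Y=y]-a_{ic}f_c(y)$. This function is orthogonal to $f_c$ in $L^2(\pi)$, so the left side of (1) equals $a_{ic}a_{jc}+\langle r_{ic},r_{jc}\rangle_\pi$. For each $c$, the $r_{ic}$ are therefore pairwise orthogonal in a space of dimension $K-1$. Hence all but $K(K-1)$ sources have $r_{ic}=0$ for every $c$.

For such a source, let $C(y,c)=P(\lambda_i=c\mid Y=y)$ and $b_y=\sum_cC(y,c)$. Then
$$2C(y,c)-b_y=a_{ic}f_c(y).$$
Summing over all $y,c$ and dividing by $2-K$ gives $\sum_yb_y=\sum_ca_{ic}$. Summing over $y=c$ now gives $\sum_yC(y,y)=\sum_yb_y$. Every off-diagonal entry of $C$ is therefore zero. ∎

**Proposition 2.** A call depends only on pairwise laws, so no reduction distinguishes twins. Conversely, encode three sources by the indicator of $v$, the indicator of $w$, and the constant 1. The squared triplet value of the first is $P(v,w)P(v)/P(w)$. Calls thus reveal all pairwise laws, which determine a model that has no twin.

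At coverage $s$, rescaled frequencies estimate the original pairwise laws with variance $O(1/(ns^2))$. The models with prior $\pi$, the given precision bound, and votes contained in $V$ form a compact set. Pairwise laws are continuous on this set. The closest fit is therefore consistent when the exact fit is unique.

For twins, couple the choices of which sources keep their outputs. If at most two do, the observations have the same law. A union bound over points and triples of sources gives $n\binom m3s^3$. ∎

### A.3 Proof of Theorem 1 (Cycle Criterion)

**(a)** Apply Lemma 2 with $\pi'=\pi$. Let $d_y$ be column $y$ of $H-\Pi^{-1}$, and let $o_y=\max d_y-\min d_y$.

The vector $\Pi d_w=(T-I)e_w$ sums to zero. Its $\ell_1$ norm is at most $\|Q'-Q\|\,\|Q^{-1}\|\le2\epsilon/\sigma\le4\epsilon$. Expanding $H^\top\Pi H=\Pi^{-1}$, we get
$$d_y(w)+d_w(y)=-d_y^\top\Pi d_w,\qquad|d_y^\top\Pi d_w|\le2\epsilon\,o_y.\tag{5}$$

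Suppose that $Z=\{y:d_y\ne0\}$ is nonempty. From each two-cycle of $\Gamma$, delete an edge $y\to w$ with $d_y(w)\le d_w(y)$. The remaining graph is acyclic, so some $y\in Z$ has no remaining edge into $Z$. Fix this $y$. Since $\pi^\top d_y=0$, we have $o_y>0$. Taking $w=y$ in (5) gives
$$-\epsilon\,o_y\le d_y(y)<0.\tag{6}$$

We claim that $d_y(w)\le\epsilon\,o_y$ for every $w\ne y$. There are three cases.

- If $w\notin Z$, then (5) gives $d_y(w)=0$.
- If $y\to w$ was deleted, then (5) gives $2d_y(w)\le2\epsilon\,o_y$.
- Otherwise $y\to w$ is not in $\Gamma$, so some $v\in V_w$ has $u_v(y)=0$. By (4),
$$0=q_v'(y)/\pi_y+q_v'^\top d_y\ge d_y(w)-\epsilon\,o_y.$$

Thus $\max d_y\le\epsilon\,o_y$, and so $\min d_y\le-(1-\epsilon)o_y$. By (6), the minimum is attained at some $x\neq y$. Using $d_y(y)<0$,
$$0=\pi^\top d_y<(1-\pi_y)\max d_y-\pi_xo_y\le\big((1-\pi_y)\epsilon-\pi_x\big)o_y\le0.$$
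This contradiction shows that $Z$ is empty, so $T=I$.

**(b)** For each edge $y\to w$ of a fixed long cycle, set $A(w,y)=-A(y,w)=1/(\pi_y\pi_w)$. Set all other entries to zero. Then $A\pi=0$.

For each non-edge $(z,\ell)$ of the given graph, create a vote for $\ell$ that is close to $e_\ell$ and vanishes only at $z$. If $z$ is off the cycle, row $z$ of $A$ vanishes. Otherwise, let $z^-$ and $z^+$ be its predecessor and successor on the cycle. Then
$$\pi_z(Aq_v)(z)=u_v(z^-)-u_v(z^+).$$
Since $z^+\notin\{\ell,z^-\}$, we can make this positive by taking $q_v(z^+)$ small. Lemma 3 applies, and the model has exactly the given graph.

**(c)** Choose $x\ne y$ and $t$ with $\pi_x/(1-\pi_y)<t<\epsilon$. Let $L$ be the set of remaining classes, with total mass $\pi_L$. Define an antisymmetric $A$, zero on $L\times L$, by
$$A(y,x)=\pi_L,\qquad A(x,\ell)=\pi_y,\qquad A(\ell,y)=\pi_x\qquad(\ell\in L).$$
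Then $A\pi=0$. Create the following votes, for all $\ell\in L$ and $\ell'\in L\setminus\{\ell\}$.

| Vote for | $q$ | Designated zero $z$ | $(Aq)(z)$ |
|---|---|---|---|
| $x$ | $e_x$ | $y$ | $\pi_L$ |
| $\ell$ | $e_\ell$ | $x$ | $\pi_y$ |
| $\ell$ | $(1-t)e_\ell+te_x$ | $y$ | $t(1-\pi_y)-\pi_x$ |
| $\ell$ | $(1-t)e_\ell+te_y$ | $\ell'$ | $t\pi_x$ |

Every entry in the last column is positive. Perturb each vote slightly so that only its designated zero remains, and apply Lemma 3. The edges of $\Gamma$ are $\ell\to x$, $\ell\to y$ and $x\to y$, so $\Gamma$ is acyclic. ∎

### A.4 Proof of Theorem 2 (No Shared Confusion)

Take $H$ from Lemma 2. Let $a,b\ge0$ be the least numbers such that all off-diagonal entries of $H$ are at most $a$ and all entries are at least $-b$.

For $y\ne\ell$, choose $v\in V_\ell$ with $q_v(y)=0$. The two identities in (4) give
$$0=u_v(y)\ge q_v'(\ell)H(\ell,y)-\epsilon b,\qquad 0\le u_v'(y)\le q_v(\ell)H(y,\ell)+\epsilon a.$$
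The second chain also holds for $y=\ell$, with any $v\in V_\ell$. Hence $a\le\gamma b$ and $b\le\gamma a$, which forces $a=b=0$. So $T$ is diagonal with unit column sums, and $T=I$.

Now let $\epsilon>1/2$ and let $\pi$ be uniform. Let $T$ rotate the first three coordinates by a small angle about $(1,1,1)$. For distinct $\ell,y\le3$, give class $\ell$ the two votes $c_{\ell y}=(e_\ell+e_y)/2$ and $T^{-1}c_{\ell y}$. Give each other class $\ell$ the vote $e_\ell$.

The midpoints $c_{\ell y}$ lie on the inscribed circle of the triangle $e_1e_2e_3$, and $T$ preserves that circle. So these votes and their images under $T$ are probability vectors. For a small enough angle, all have precision at least $1-\epsilon$. The two lists differ and have the same $G$. Both give class $\ell$ every midpoint $c_{\ell y}$, so both have $\kappa=0$. ∎

### A.5 Proof of Theorem 3 (Estimation Error)

**Triplet Error.** We first show that
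$$\|g_v-G(B_1,v)\|_\infty\le\tau\quad\text{for all }v.\tag{7}$$
Only group 1 needs an argument. Let $c=Q_{B_2}^{-1}q_v$ and $\hat c=\hat G(B_3,B_2)^{-1}\hat G(B_3,v)$. Lemma 1 gives $\|\hat c\|_1\le3/\sigma$, and hence
$$\|G(B_3,B_2)(\hat c-c)\|_\infty\le\eta\|\hat c\|_1+\eta\le4\eta/\sigma.$$
Multiplying by $Q^\top Q_{B_3}^{-\top}$ gives $\|G(B_1,B_2)(\hat c-c)\|_\infty\le4\eta/\sigma^2$. Replacing $G(B_1,B_2)$ by its estimate adds at most $3\eta/\sigma$. The total is at most $7\eta/\sigma^2\le\tau$.

**The Invariant.** For the analysis, put $h_\alpha=\Pi^{-1}Q\alpha$. Then $h_{\alpha_\ell^*}=e_\ell/\pi_\ell$, and
$$G(B_1,B_1)\alpha=Q^\top h_\alpha,\qquad G(B_1,v)=Q^\top u_v,\qquad G(B_1,v)^\top\alpha=q_v^\top h_\alpha.$$
Call the sets $S_\ell\subseteq\mathcal P$ *$\omega$-good* if, for every $\ell$:

- $\alpha_\ell^*\in S_\ell$;
- for each $\alpha\in S_\ell$, $h_\alpha$ is within $\omega$ of the ray $\{\rho e_\ell:\rho\ge0\}$ in $\ell_\infty$.

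By (7) and Lemma 1(i), $\alpha_\ell^*\in\mathcal P$ and $\|h_\alpha\|_\infty\le\omega_0$ on $\mathcal P$. So the initial sets are $\omega_0$-good.

**One Refinement.** We show that REFINE turns $\omega$-good sets into $\omega'$-good sets, where $\omega'=\gamma\omega+10\tau/\sigma^2$.

For $v\in V_\ell$, write $q_v=(1-\epsilon)e_\ell+\epsilon w$ with $w$ a probability vector. Take $\beta=\sum_zw_z\alpha_z^*$. Then $(1-\epsilon)\alpha_\ell^*+\epsilon\beta=Q^{-1}q_v$, whose residual is at most $\tau+\tau/\sigma$. So $\alpha_\ell^*$ survives.

Now let $\alpha$ be any member of the new $S_\ell$. For each $v\in V_\ell$, with its witness $\beta$, equation (7) and Lemma 1(i) give
$$\|u_v-(1-\epsilon)h_\alpha-\epsilon h_\beta\|_\infty\le4\tau/\sigma^2.\tag{8}$$
Since $h_\beta\ge-\omega$ entrywise,
$$h_\alpha(y)\le\frac{u_v(y)}{1-\epsilon}+\gamma\omega+\frac{8\tau}{\sigma^2}\quad\text{for all }y.\tag{9}$$
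For $y\ne\ell$, choosing $v$ with $u_v(y)\le\kappa\le\tau$ yields $h_\alpha(y)\le\omega'$.

For a lower bound, fix any $y$ and take $v\in V_y$. If $y\ne\ell$, choose it with $u_v(\ell)\le\tau$, so that $q_v(\ell)h_\alpha(\ell)=u_v(\ell)(Q\alpha)_\ell\le\tau/\sigma$. In either case, membership in $\mathcal P$ gives
$$-2\tau/\sigma\le q_v^\top h_\alpha\le q_v(y)h_\alpha(y)+\tau/\sigma+\epsilon\omega'.$$
Therefore $h_\alpha(y)\ge-\gamma\omega'-6\tau/\sigma\ge-\omega'$, where the last step uses $1-\gamma\ge\sigma$.

**The Diagonal Coordinate.** Refine once more, and let $\omega''=\gamma\omega'+10\tau/\sigma^2$. Fix $v\in V_\ell$. By (9) and goodness, every possible witness now has $h_\beta(\ell)\le u_v(\ell)/(1-\epsilon)+\omega'$. By (8), every member of the twice-refined $S_\ell$ satisfies
$$h_\alpha(\ell)\ge(1-\gamma)\frac{u_v(\ell)}{1-\epsilon}-\omega''\ge\frac{\sigma}{\pi_\ell}-\omega''.\tag{10}$$

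**The Restart.** After $r\ge2$ refinements, the sets are $\bar\omega$-good. By (10), $\|h_{\hat\alpha_\ell}-\rho e_\ell\|_\infty\le\bar\omega$ for some $\rho\ge\sigma/\pi_\ell$. Taking $t=1/(\pi_\ell\rho)\le1/\sigma$ gives
$$\|h_{\alpha_\ell^*}-th_{\hat\alpha_\ell}\|_\infty\le\bar\omega/\sigma.$$
For all $\alpha\in\mathcal P$ and $t\in[0,1/\sigma]$, we have $\|\alpha-t\hat\alpha_\ell\|_1\le2/\sigma^2$. Exchanging $M$ and $G(B_1,B_1)$ therefore costs at most $2\tau/\sigma^2$, so the restarted set contains $\alpha_\ell^*$.

Conversely, each of its members satisfies, for its own $t$,
$$\|h_\alpha-th_{\hat\alpha_\ell}\|_\infty\le\bar\omega/\sigma^2+4\tau/\sigma^3.$$
The vector $th_{\hat\alpha_\ell}$ is within $\bar\omega/\sigma$ of the ray. So the distance from $h_\alpha$ to the ray is at most
$$2\bar\omega/\sigma^2+4\tau/\sigma^3\le\omega/2+24\tau/\sigma^5.$$
This maintains the invariant. The final sets are $\omega$-good with $\omega\le49\tau/\sigma^5<1/4$.

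**The Output.** Each column of $QW$ sums to one and has off-diagonal $\ell_1$ mass at most $\omega$. Hence $\|QW-I\|\le2\omega$, which gives $\|(QW)^{-1}\|\le2$ and $\|(QW)^{-1}-I\|\le4\omega$. Since $\hat q_v=(QW)^{-1}QM^{-1}g_v$, Lemma 1(ii) yields
$$\|\hat q_v-q_v\|_1\le4\omega+8\tau/\sigma^3\le204\tau/\sigma^5.$$
The same argument applies to $\hat\pi$, because $\mathbf 1=Q^\top\Pi^{-1}\pi$.

**Program Size.** Suppose each nonempty $S_z$ is a projection of a bounded system $E_zx_z\le b_z$. The convex hull of their union is then the set of sums of the projections of the $x_z$, subject to
$$E_zx_z\le\theta_zb_z,\qquad\theta\ge0,\qquad\textstyle\sum_z\theta_z=1$$
(Balas, 1998). REFINE uses one copy of this system per vote, so it multiplies the total number of variables and constraints by $O(|V|)$. Each restart restores polynomial size. The number of programs follows from $G\le1/\pi_{\min}$.

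**Sampling Error.** Let $\Lambda=\log(|V|/\delta)$. By Bernstein's inequality and a union bound, every single or pair frequency with mean $p$ has error $O(\sqrt{p\Lambda/n}+\Lambda/n)$. Under the stated proviso, the single frequencies have relative error at most $1/2$. Thus
$$|\hat G-G|=O\left(\sqrt{\frac{G\Lambda}{np_{\min}^2}}+\frac{\Lambda}{np_{\min}^2}+G\sqrt{\frac{\Lambda}{np_{\min}}}\right).$$
For votes from different groups, $G\le\min\{1/\pi_{\min},1/p_{\min}\}$, which gives the bound on $\eta$. ∎

### A.6 Proofs of Theorem 4 and Equation (3)

**Theorem 4.** Identify the classes with $\mathbb Z_K$, and let $D=\{1,\dots,\lfloor(K-1)/2\rfloor\}$. In both models, a vote for $\ell$ puts mass $1-t$ on $\ell$. The remaining mass is uniform on $\ell+D$ in one model and on $\ell-D$ in the other.

The matrix $G$ depends only on the autocorrelation of this distribution, which reflection preserves. The sets $D$ and $-D$ are disjoint, so corresponding votes are at distance $2t$. Both models have $\kappa=Kt/|D|\le4t$. ∎

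**Equation (3).** For $v\in V_\ell$ and $y\ne\ell$, we have $u_v(y)\le K\epsilon X$ with $X\sim\mathrm{Beta}(1,K-2)$. Therefore
$$P(u_v(y)>t)\le e^{-(K-2)t/(K\epsilon)}\le e^{-t/(3\epsilon)}.$$
Independence across the $k$ votes and a union bound over pairs of classes give $P(\kappa>t)\le K^2e^{-kt/(3\epsilon)}$. ∎
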